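# EXACT RATES IN LOG LOG LAWS FOR EMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

Let $\mathcal C$ be a class of sets satisfying a Suslin measurability condition. Let $D_n$ be the uniform distance on $\mathcal C$ from the normalized empirical measure to $(2\log\log n)^{1/2}$ times the Strassen limit set. The Strassen log log law gives $D_n=o((\log\log n)^{1/2})$. For every such class which obeys this law and is infinite modulo null sets, we find constants $R_n$ with $\limsup D_n/R_n=1$ almost surely. Up to absolute factors, $R_n$ is determined by the entropy and the local expected suprema of the absolutely convex hull of $\mathcal C$. For every Suslin Donsker class, $D_n\to0$ almost surely and $\sup_nD_n$ has a sub-Gaussian tail. No faster rate holds for all such classes.

## 1. Introduction and preliminaries.

Fix a probability space $(X,\mathcal A,P)$, and let $X_1,X_2,\dots$ be the coordinates on its countable power. Put $S_n:=\sum_{i\le n}(\delta_{X_i}-P)$ and $\nu_n:=n^{-1/2}S_n$. Let $r_n:=(2LLn)^{1/2}$, where $LLn:=\log\log n$ for $n\ge3$ and $LLn:=1$ otherwise. For $\mathcal C\subset\mathcal A$ write
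$$\|y\|_{\mathcal C}:=\sup_{C\in\mathcal C}|y(C)|,\qquad \sigma:=\sup_{C\in\mathcal C}\sigma(C),\qquad \gamma_n:=E\|\nu_n\|_{\mathcal C},$$
where $\sigma(C):=(P(C)(1-P(C)))^{1/2}\le\frac12$. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Let $B_{\mathcal C}$ consist of the functions $C\mapsto\int_Ch\,dP$ with $\int h\,dP=0$ and $\|h\|\le1$. The class $\mathcal C$ is a *Strassen log log class* if, almost surely, $\{\nu_n/r_n\}$ is relatively compact for $\|\cdot\|_{\mathcal C}$ and has cluster set $B_{\mathcal C}$. Our subject is the distance
$$D_n:=\inf\{\|\nu_n-r_ny\|_{\mathcal C}:y\in B_{\mathcal C}\},$$
which for such a class is $o(r_n)$ a.s.

Finkelstein (1971) proved the Strassen law for half-lines. Kuelbs and Dudley (1980), in analogy with a Banach space theorem of Pisier (1975), proved it for all $P{\in}$-Suslin Donsker classes. They also showed that $T:=\sup_n\|\nu_n\|_{\mathcal C}/r_n$ satisfies $E\exp(\beta T^2)<\infty$ for all $\beta$. Dudley and Philipp (1983) dispensed with measurability by means of an invariance principle. Ledoux and Talagrand (1988, 1989) found the exact hypothesis: a totally bounded class obeys the law if and only if $\|\nu_n\|_{\mathcal C}/r_n\to0$ in probability. These theorems bound $D_n$ only by $o(r_n)$.

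Rates have been studied in more special settings. For Brownian motion, Bolthausen (1978) began the subject, and Grill (1992) and Talagrand (1992) found the exact order $(LLn)^{-2/3}$ of the normalized distance. For partial sum processes see Goodman and Kuelbs (1989) and Einmahl and Mason (1993). For the uniform empirical process see Varron (2012).

For independent Gaussian vectors in a Banach space, Goodman (1988) proved that the analogue of $D_n$ tends to 0. Talagrand (1993) determined its rate, in a very general setting, from small ball probabilities. Gaussian results can be transferred to empirical measures by strong approximation under entropy conditions, as in Berthet and Mason (2006). But a Strassen log log class need not have a Gaussian limit, and we know of no earlier determination of the rate for general Strassen or Donsker classes.

We call $\mathcal C$ *Suslin* if $(X,\mathcal A)$ is a Suslin measurable space and $\mathcal C$ has a Suslin measurable structure for which $1_C(x)$ is jointly measurable. All $P{\in}$-Suslin classes have this property. Let $K$ be the set of finite sums
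$$f=\sum_ia_i(1_{C_i}-P(C_i)),\qquad C_i\in\mathcal C,\quad\sum_i|a_i|\le1 .$$
Each $f\in K$ has mean 0, oscillation at most 1, and $\|f\|\le\sigma$. The parameters $(a_i,C_i)$ range over a Suslin space. A subset of a multiple of $K$ will always mean one defined by a measurable condition on these parameters. Suprema over such subsets are universally measurable, and so are suitably chosen approximate maximizers (Dudley, 1999, Section 5.3). Product measures are taken to be complete.

Since the unit ball of a Hilbert space is weakly compact, the minimax theorem gives
$$D_n=\sup_{f\in K}\{\nu_n(f)-r_n\|f\|\}.\tag{1.1}$$
The bounded differences inequality and Doob's inequality give
$$\Pr\{\max_{m\le l}\|S_m\|_{\mathcal C}>l^{1/2}(\gamma_l+z)\}\le e^{-2z^2},\qquad z>0,\tag{1.2}$$
and the variance of $\|\nu_n\|_{\mathcal C}$ is at most $\frac14$.

It follows that $\gamma_n$ is bounded for a Suslin Donsker class. Also, $\gamma_n=o(r_n)$ for a Suslin Strassen log log class. Indeed, $B_{\mathcal C}$ is then compact, so for each $\varepsilon>0$ there is a finite $\mathcal F\subset\mathcal C$ with $\|\nu_n\|_{\mathcal C}\le\|\nu_n\|_{\mathcal F}+\varepsilon r_n+2D_n$ for all $n$. Thus $\|\nu_n\|_{\mathcal C}/r_n\to0$ in probability, and hence in mean.

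## 2. Statements of results.

For $0<t<\sigma$ let $T(t):=\{f/t:f\in K,\ \|f\|=t\}$. These are nonempty sets of unit vectors, and they decrease as $t$ increases. For large $n$ define
$$w_n(t):=\log E\sup_{g\in T(t)}\exp\bigl(r_n\nu_n(g)-r_n^2/2\bigr),\qquad R_n:=\sup_{r_n^{-3}\le t<\sigma}\frac{t\,w_n(t)}{r_n}.$$
Let $N(\eta)$ be the least number of closed $L^2(P)$ balls of radius $\eta$ covering $K$, and put
$$\omega_n(\eta):=E\sup\{\nu_n(f):f\in K,\ \|f\|\le\eta\},\qquad \rho_n:=\inf_{\eta>0}\Bigl\{\omega_n(\eta)+\frac{\sigma\log N(\eta)}{r_n}\Bigr\}.$$

**2.1. THEOREM.** *Let $\mathcal C$ be Suslin and infinite modulo $P$-null sets, with $\gamma_n=o(r_n)$. (The last condition holds for every Suslin Strassen log log class.) Then:*

(a) *$\limsup_{n\to\infty}D_n/R_n=1$ almost surely.*

(b) *There is an absolute constant $c>0$ such that $c\rho_n\le R_n\le3\rho_n$ for all large $n$.*

(c) *$R_n/r_n\to0$ and $r_nR_n/\log r_n\to\infty$. For all large $n$,*
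$$\log N\bigl(30(\sigma R_n/r_n)^{1/2}\bigr)\le8r_nR_n/\sigma .$$

Up to a vanishing error, $w_n(t)$ is the logarithm of the expected maximum of a family of likelihood ratios. This is the minimax regret of Shtarkov (1987). In the Gaussian shift model it is the logarithm of the Wills functional (Vitale, 1996). Mourtada (2023) proved that this Gaussian quantity is comparable to an infimum of local width plus entropy, and his theorem is the model for part (b).

Under the hypotheses of Kuelbs and Dudley we get the following.

**2.2. THEOREM.** *For every Suslin Donsker class, $D_n\to0$ almost surely, and*
$$E\exp\bigl(\beta\sup\nolimits_nD_n^2\bigr)<\infty\qquad\text{for }\beta<\tfrac12 .$$

The first assertion gains a factor $(LLn)^{1/2}$ over $D_n=o(r_n)$. The second implies $E\exp(\beta T^2)<\infty$ for all $\beta$, since $\|\nu_n\|_{\mathcal C}\le\min(n^{1/2},\sigma r_n+D_n)$ and $r_n\to\infty$.

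Both theorems are proved in Section 3. We first show that the rate in 2.2 is best possible, and then compute some examples.

**2.3. PROPOSITION.** *For any positive $\varepsilon_n\to0$ there is a law on a countable set for which the class of all subsets is Donsker and $\limsup D_n/\varepsilon_n=\infty$ a.s.*

PROOF. Choose increasing powers of 4, $n_j\ge64^j$, with $\varepsilon_{n_j}\le4^{-j}$. Take disjoint sets $G_j$, each consisting of $2^{-j}n_j^{1/2}$ atoms of mass $1/n_j$. Put the remaining mass on one more atom. The square roots of the masses are summable, so the class is Donsker (Durst and Dudley, 1981).

For $n=n_j$ let $C$ be the set of atoms in $G_j$ missed by the sample. By Chebyshev's inequality, with probability tending to 1 it contains at least a third of $G_j$. Then
$$D_n\ge|\nu_n(C)|-r_nP(G_j)^{1/2}\ge2^{-j}/4$$
for large $j$. Hence this inequality holds for infinitely many $j$ a.s. □

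**2.4. COROLLARY.** *Let $v\ge1$, and let $\mathcal C$ be a Suslin class which cuts $O(m^v)$ subsets out of any $m$ points. Then $D_n=O((LLn)^{-1/(4v+2)})$ a.s. For half-spaces and the uniform law on the unit ball of $\mathbb R^d$, $d\ge2$,*
$$0<\limsup_{n\to\infty}\,(LLn)^{1/(4d+2)}D_n<\infty\qquad\text{a.s.}$$

PROOF. Enlarging $\mathcal C$ as in the proof of 2.2, we may assume it is infinite modulo null sets. Uniformly over laws $Q$, it is covered by $O(\eta^{-2v})$ balls of radius $\eta$ in $L^2(Q)$ (Haussler, 1995; Matoušek, 1999, Section 5.3). So the $L^2(Q)$ entropy of $K$ is $O(\eta^{-\alpha})$ with $\alpha:=2v/(v+1)$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

By van der Vaart and Wellner (2011, Theorem 2.1), this entropy bound gives
$$\omega_n(\eta)=O(\eta^{1-\alpha/2}+\eta^{-\alpha}n^{-1/2}).$$
Thus $\gamma_n$ is bounded. Taking $\eta=r_n^{-2/(2+\alpha)}$ yields $\rho_n=O(r_n^{-1/(2v+1)})$.

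For half-spaces we can take $v=d$. Siegel and Xu (2021) show that the $L^2$ entropy numbers of their absolutely convex hull have exact order $m^{-1/2-1/(2d)}$. Centering changes the entropy by only $O(\log(1/\eta))$. So $\log N(\eta)\ge c_1\eta^{-\alpha}$ for small $\eta$, and 2.1(c) gives $R_n\ge c_2r_n^{-1/(2d+1)}$, with $c_1,c_2>0$. □

In the next example the constant is explicit, and the class need not be Donsker. Let $\varphi(\mu):=E(\Pi-\mu)^+$, where $\Pi$ is Poisson with mean $\mu$.

**2.5. COROLLARY.** *Let $\mathcal C$ be the class of all subsets of $\{1,2,\dots\}$, and let $p_k:=P\{k\}>0$ for all $k$. Suppose $\sum_k\min(p_k^{1/2},n^{1/2}p_k)=o(r_n)$. Then 2.1(a) holds, with*
$$R_n\sim\frac{\sigma}{r_n}\sum_k\log\Bigl(1+\frac{r_n\varphi(np_k)}{\sigma n^{1/2}}\Bigr).$$

PROOF. The hypothesis gives $\gamma_n=o(r_n)$. Put $r:=r_n$, $a_k:=n^{-1/2}\varphi(np_k)\le1$ and $G(\lambda):=\sum_k\log(1+\lambda a_k)$. Fix $t\in[r^{-3},\sigma)$, and let $\lambda:=r/t$ and $A:=rT(t)$.

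Take a sample whose size $J$ is Poisson with mean $n$. Its cell counts $J_k$ are independent. Uniformly for $h\in A$,
$$\Lambda(h):=\prod_k\exp\bigl\{J_kh(k)n^{-1/2}-np_k(e^{h(k)/\sqrt n}-1)\bigr\}=\exp\{n^{-1/2}S_J(h)-r^2/2+o(1)\}.$$
With $U_m$ as in Lemma 3.3 below, $|U_m-U_n|\le|m-n|U_n/n$, and $U_n=w_n(t)+r^2/2=O(r^5)$. Hence $\log E\sup_A\Lambda=w_n(t)+o(1)$, uniformly in $t$.

A Poisson probability is a unimodal function of the parameter. Integrating the positive part of its derivative gives, for $\theta_0\le\theta_1$,
$$E\sup_{\theta_0\le\theta\le\theta_1}\exp\{\theta\Pi-\mu(e^\theta-1)\}=1+\int_{\theta_0}^{\theta_1}\varphi(\mu e^\theta)\,d\theta .$$
By Jensen's inequality $\varphi(\mu)$ is nondecreasing and $\varphi(\mu)/\mu$ is nonincreasing. So if $h(k)$ ranges over an interval of length $L\le r^5$ containing 0, the maximum of the $k$th factor of $\Lambda$ has mean $1+(1+o(1))La_k$, uniformly in $k$.

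Each $h\in A$ takes its values in one of the intervals $[-j,\lambda+1-j]$, $j=0,\dots,\lceil\lambda\rceil$. Therefore $w_n(t)\le(1+o(1))G(\lambda)+O(\log r)$. Since $G(\lambda)/\lambda$ is nonincreasing and $\lambda>r/\sigma$, this and 2.1(c) give the upper bound for $R_n$.

For the lower bound fix a small $\delta>0$ and a finite set $C$ with $\sigma(C)>(1-\delta)\sigma$. Put $q:=P(C)$ and $t:=(1-\delta)\sigma(C)$. Let $k_0$ be large, and prescribe arbitrary values $f(k)\in[-q,1-q]$ for $k>k_0$, all but finitely many of them 0. For $k\le k_0$ set $f(k):=\alpha(1_C(k)-q)+\beta$. If $k_0$ is large enough, then whatever the prescribed values, we can choose $(\alpha,\beta)$ near $(1-\delta,0)$ so that $\int f\,dP=0$ and $\|f\|=t$. Then $f+q$ takes finitely many values, all in $[0,1]$. So $f\in K$ and $\lambda f\in A$.

Choose $f(k)$ to maximize the $k$th factor of $\Lambda(\lambda f)$ for $k_0<k\le k_1$, and let $f(k)=0$ for $k>k_1$. Given the counts $J_k$, $k>k_0$, the product of the first $k_0$ factors has mean 1. Letting $k_1\to\infty$ gives $w_n(t)\ge(1-o(1))G(r/\sigma)-O(\log r)$. Since $t\ge(1-\delta)^2\sigma$ and $\delta$ is arbitrary, the result follows. □

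Here $\varphi(\mu)\le\mu^{1/2}$, and $\varphi(\mu)\sim(\mu/2\pi)^{1/2}$ as $\mu\to\infty$. So for $p_k=2^{-k}$, almost surely,
$$\limsup_{n\to\infty}\frac{(LLn)^{1/2}D_n}{(\log LLn)^2}=\frac1{8\sqrt2\,\log2}.$$

## 3. Proof that $R_n$ is the exact rate.

Until the proof of Theorem 2.2 we assume the hypotheses of Theorem 2.1.

The plan is as follows. We tilt $P$ by small exponential factors and show that centered suprema hardly change. Covering and packing arguments then give (b) and (c). The upper half of (a) comes from Markov's inequality.

For the lower half, we use Shtarkov's normalized maximum likelihood on most of the sample. We then continue with the fitted law until the likelihood ratio reaches $\log n$. At that time the maximized likelihood is larger by a factor of about $\exp w_n(t)$, and this excess is what $D_n$ measures. The use of likelihood ratio martingales for log log laws goes back to Ville (1939). Orabona and Jun (2021) derive scalar upper bounds from regret bounds.

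Write $r:=r_n$ and $K_n:=r^5K$. The symbol $O^*$ denotes a nonrandom error bound $O(n^{-1/5})$, uniform in the functions and sets concerned. For $h\in K_n$ put
$$\psi(h):=\log\int e^{h/\sqrt n}\,dP,\qquad dP_h:=e^{h/\sqrt n-\psi(h)}\,dP,\qquad \ell_m(h):=n^{-1/2}S_m(h)-m\psi(h).$$
Then $\exp\ell_m(h)$ is the density of $P_h^m$ with respect to $P^m$. Let $E_h$ denote expectation when the $X_i$ have law $P_h$. Write $P_hf:=\int f\,dP_h$ and $\nu_n^h(f):=\nu_n(f)-n^{1/2}P_hf$. For $f,h\in K_n$, Taylor's formula gives
$$n\psi(h)=\tfrac12\|h\|^2+O^*,\qquad n^{1/2}P_hf=\langle h,f\rangle+O^*,\qquad \operatorname{Var}_{P_h}f=\|f\|^2+O^*.\tag{3.1}$$
In particular $w_n(t)\ge O^*$ for $r^{-3}\le t<\sigma$, and so $R_n\ge O^*$.

**3.2. LEMMA.** *Let $h\in K_n$, let $A\subset K_n$ be nonempty, and let $m\le n$. Then*

(i) $E_h\sup_A\nu_n^h=E\sup_A\nu_n+O^*$;

(ii) *$Z:=n^{-1/2}\sup_{f\in A}(S_m(f)-mP_hf)$ satisfies*
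$$\log E_he^Z\le E\sup_A\nu_n+\frac m{2n}\sup_{f\in A}\|f\|^2+O^*.$$

PROOF. Put $\theta:=2r^5n^{-1/2}$. For large $n$ we have $|dP_h/dP-1|\le\theta$. So $P_h=(1-2\theta)P+2\theta P'$ for a law $P'\le\frac32P$. We can therefore obtain a $P_h$-sample from a $P$-sample by replacing each point, independently with probability $2\theta$, by a draw from $P'$.

Symmetrize the difference of the two centered sums. This gives two Rademacher sums, one over the points removed and one over the points inserted. Each is distributed as a thinning of a Rademacher sum over a $P$-sample of binomial $(n,3\theta)$ size. Thinning does not increase the expected supremum over $K$. By desymmetrization, that expectation is at most
$$2(3\theta n)^{1/2}\max_{l\le n}\gamma_l=O(r(\theta n)^{1/2}).$$
Multiplying by $r^5n^{-1/2}$ proves (i).

For (ii) we use Bousquet's inequality (Bousquet, 2002; Boucheron, Lugosi and Massart, 2013, Theorem 12.5). Let $Z$ be the supremum of sums of $m$ i.i.d. terms over a countable class of centered functions, bounded by $b$ and with variances at most $v$. Then
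$$\log Ee^Z\le EZ+(mv+2bEZ)(e^b-1-b)/b^2 .$$
Here $b=\theta$. By Jensen's inequality and (i), $E_hZ\le E\sup_A\nu_n+O^*=O(r^6)$. With (3.1) this gives (ii).

It remains to remove the countability assumption. Draw $M$ points from $P_h$, and apply the inequality to samples from their empirical measure $Q_M$, which has finite support. Let $M\to\infty$ with $n$ fixed. We have $P_h\le2P$ and $\gamma_M=o(M^{1/2})$. So by symmetrization and contraction, $Q_Mf\to P_hf$ and $Q_Mf^2\to P_hf^2$ uniformly on $A$, in probability. The $Q_M^m$-expectations of $Z$ and $e^Z$ are V-statistics with bounded kernels, and they converge in probability to $E_hZ$ and $E_he^Z$. Thus the inequality passes to the limit. □

**3.3. LEMMA.** *For nonempty $A\subset K_n$ let $U_m:=\log E\sup_{h\in A}\exp(n^{-1/2}S_m(h))$. Then $U_m$ is nondecreasing in $m$, and $U_m/m$ is nonincreasing.*

PROOF. The first assertion follows from Jensen's inequality. For the second, let $F$ be the supremum in the definition of $U_m$, and let $F_j$ be the same supremum with $X_j$ omitted. Then $F\le\prod_{j\le m}F_j^{1/(m-1)}$. Since $F_j$ does not depend on $X_j$, the Loomis–Whitney inequality for product measures (Finner, 1992) gives
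$$EF\le\prod_{j\le m}(EF_j)^{1/(m-1)}.$$
That is, $U_m\le mU_{m-1}/(m-1)$. □

**3.4. LEMMA.** *For large $n$, all $\eta>0$ and $r^{-3}\le t<\sigma$,*
$$w_n(t)\le\log N(\eta)+(2r/t)\,\omega_n(\eta)+3\log r .$$

PROOF. Split $rT(t)$ into at most $N(\eta)$ pieces of diameter at most $2r\eta/t$. Fix a point $h$ in one piece, and write the points of that piece as $h+d$. Then $td/(2r)$ belongs to $K$ and has norm at most $\eta$.

Since $\|h+d\|=\|h\|=r$, we have $\langle h,d\rangle=-\|d\|^2/2$. So by (3.1),
$$\nu_n(h+d)-r^2/2=\ell_n(h)+\nu_n^h(d)-\|d\|^2/2+O^*.$$
Subdivide the piece according to the integer part of $\|d\|^2$, into at most $4r^2+1$ parts. Change measure to $P_h$ and apply Lemma 3.2(ii). Each part contributes at most $\exp\{(2r/t)\omega_n(\eta)+\frac12+O^*\}$ to $\exp w_n(t)$. Summing over all parts proves the lemma. □

For lower bounds on $w_n$ we need to map subsets of $K$ into spheres. Fix $f_0\in K$ with $\|f_0\|\ge3\sigma/4$. Put $u:=f_0/\|f_0\|$ and $g':=g-\langle g,u\rangle u$. Let $0<\delta\le\frac14$, $t:=\delta\sigma$ and $0<b\le1-2\delta$. For $g\in K$ with $b\|g\|\le t/2$ define
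$$\Phi(g):=(t^2-b^2\|g'\|^2)^{1/2}u+bg'=a(g)u+bg,\tag{3.5}$$
where the second equality defines the scalar $a(g)$. Then $\|\Phi(g)\|=t$ and $|a(g)|\le3t/2\le2\delta\|f_0\|$. Hence $\Phi(g)\in K$, and $\Phi(g)/t\in T(t)$.

**3.6. LEMMA.** *Fix $0<\delta\le\frac14$ and let $t:=\delta\sigma$. For large $n$ and all $0<\eta\le t/2$,*
$$(1-2\delta)\,\omega_n(\eta)\le t\,w_n(t)/r+2r\eta^2/t+\sigma/r .$$

PROOF. Take $b:=1-2\delta$ and $h:=ru$, and let $g$ range over the elements of $K$ with $\|g\|\le\eta$. By (3.1), $E_h\ell_n(h)=r^2/2+O^*$. A change of measure and Jensen's inequality therefore give
$$t\,w_n(t)/r\ge E_h\sup_g\nu_n(\Phi(g))-rt+O^*.$$
Also,
$$\nu_n(\Phi(g))=b\nu_n^h(g)+a(g)\nu_n^h(u)+r\langle u,\Phi(g)\rangle+O^*.$$
Here $\langle u,\Phi(g)\rangle\ge t-\eta^2/t$ and $|a(g)-t|\le3\eta/2$. Under $E_h$ the variable $\nu_n^h(u)$ has mean 0 and variance $1+O^*$. So Lemma 3.2(i) yields
$$t\,w_n(t)/r\ge b\,\omega_n(\eta)-r\eta^2/t-2\eta+O^*.$$
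Finally, $2\eta\le r\eta^2/t+\sigma/(4r)$. □

**3.7. LEMMA.** *Put $R_n':=R_n+\sigma(\log r)/r$ and $\eta_n:=28(\sigma R_n'/r)^{1/2}$. For large $n$, $\log N(\eta_n)\le7rR_n'/\sigma$.*

PROOF. Let $x:=rR_n'/\sigma\ge\log r-1$, and let $\eta:=\eta_n/2=14\sigma x^{1/2}/r$. Suppose there are $J:=\lceil e^{5x}\rceil$ points $g_j\in K$ whose projections $g_j'$ are at mutual distances at least $\eta$.

Use (3.5) with $\delta=\frac14$ and $b=\frac18$, and put $h_j:=r\Phi(g_j)/t$. For $i\ne j$ we have $\|h_i-h_j\|\ge r\eta/(2\sigma)=7x^{1/2}$. So by (3.1),
$$P_{h_j}^n\{\ell_n(h_i)\ge\ell_n(h_j)\}\le E\exp\tfrac12(\ell_n(h_i)+\ell_n(h_j))=\exp(-\|h_i-h_j\|^2/8+O^*)\le2e^{-6x}.$$
Thus, under $P_{h_j}^n$, the index $j$ is the unique maximizer of $\ell_n(h_i)$ with probability at least $\frac12$. These $J$ events are disjoint, so $E\max_j\exp\ell_n(h_j)\ge J/2$. Hence $w_n(\sigma/4)\ge5x-1$, and
$$R_n\ge\sigma(5x-1)/(4r)>R_n',$$
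a contradiction.

The projections $g'$, $g\in K$, are therefore covered by at most $e^{5x}$ balls of radius $\eta$. The numbers $\langle g,u\rangle\in[-\sigma,\sigma]$ are covered by at most $r\le e^{2x}$ intervals of radius $\eta$. So $N(2\eta)\le e^{7x}$. □

PROOF OF 2.1(b) AND (c). Lemma 3.4 gives $R_n\le2\rho_n+3\sigma(\log r)/r$. Taking $\eta=\sigma$ shows that $\rho_n\le\gamma_n$. So $R_n=o(r)$ and $\eta_n\to0$.

Since $\mathcal C$ is infinite modulo null sets, $K$ spans an infinite-dimensional subspace of $L^2(P)$. Being convex and symmetric, $K$ contains a ball of dimension $d$ for every $d$. Hence $\log N(\eta)/\log(1/\eta)\to\infty$ as $\eta\downarrow0$.

Suppose $rR_n'/\log r$ were bounded along a subsequence. There we would have $\eta_n\le r^{-1/2}$ and, by Lemma 3.7, $\log N(\eta_n)=O(\log r)$. This is impossible. So $rR_n/\log r\to\infty$ and $R_n'\sim R_n$. This proves (c), and also $R_n\le3\rho_n$.

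Lemma 3.6 with $\delta=\frac14$ bounds $\omega_n(\eta_n)$ by an absolute multiple of $R_n'$. With Lemma 3.7 this gives $R_n\ge c\rho_n$. □

From now on $n$ is large enough that $1/r\le R_n\le r$. We turn to the upper half of (a).

**3.8. LEMMA.** *Fix $0<\varepsilon\le\frac12$. For large $n$ and all $y\ge\sigma(\log r)/r$,*
$$\Pr\{D_n>(1+\varepsilon)(R_n+y)\}\le r\exp(-r^2/2-ry/\sigma).$$

PROOF. We use (1.1). There are $O(\log r)$ numbers $t_j:=r^{-3}(1+\varepsilon)^j$, $j\ge0$, below $\sigma$. Suppose $f\in K$ satisfies
$$t_j\le\|f\|\le(1+\varepsilon)t_j,\qquad \nu_n(f)-r\|f\|>(1+\varepsilon)(R_n+y).$$
Then $\sup_{T(t_j)}\nu_n>r+(R_n+y)/t_j$. By Markov's inequality this has probability at most
$$\exp\{w_n(t_j)-r^2/2-r(R_n+y)/t_j\}\le\exp(-r^2/2-ry/\sigma).$$

It remains to bound $Z:=\sup\{\nu_n(f):f\in K,\ \|f\|\le r^{-3}\}$. Lemma 3.6, with $\delta$ small, gives $EZ\le(1+\varepsilon)(R_n+y/2)$. Lemma 3.2(ii) gives $\log E\exp(r^4Z)\le r^4EZ+r^2/2+1$. Therefore
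$$\Pr\{Z>(1+\varepsilon)(R_n+y)\}\le\exp(r^2/2+1-r^4y/2)\le\exp(-r^2/2-ry/\sigma).$$
Adding the bounds proves the lemma. □

**3.9. LEMMA.** *Fix $0<\varepsilon\le\frac12$ and write $s:=r_{2^k}$. As $k\to\infty$, uniformly in $z\ge0$,*
$$\Pr\Bigl\{D_m>(1+2\varepsilon)\Bigl(R_m+\frac{15\sigma\log s}{s}+z\Bigr)\text{ for some }m\in[2^k,2^{k+1})\Bigr\}=O\Bigl(\frac{e^{-2sz}}{k\log^2k}\Bigr).$$

PROOF. Put $y:=15\sigma(\log s)/s+z$. Divide $[2^k,2^{k+1})$ into at most $2s^{10}$ intervals of length at most $2^ks^{-10}$. In one such interval $I$, let $n$ be an index minimizing $R_n$. By (1.2) and $\gamma_l=o(r_l)$,
$$V:=\max_{m\in I}\|S_m-S_{\min I}\|_{\mathcal C}\le2^{k/2}(s^{-4}+ys^{-2}),$$
except with probability at most $\exp(-2s^6y^2)\le\exp(-s^2/2-sy/\sigma)$.

For $m\in I$, (1.1) gives
$$m^{1/2}D_m\le n^{1/2}D_n+2V+|r_mm^{1/2}-r_nn^{1/2}|,$$
and the last term is $O(2^{k/2}s^{-9})$. Apply Lemma 3.8 at $n$, noting that $s\le r_n\le2s$. It follows that
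$$D_m\le(1+2\varepsilon)(R_n+y)\le(1+2\varepsilon)(R_m+y)\qquad\text{for all }m\in I,$$
except with probability at most $3s\exp(-s^2/2-sy/\sigma)$.

Summing over $I$ gives the bound $6s^{-4}\exp(-s^2/2-sz/\sigma)$. Now use $\exp(-s^2/2)=1/(k\log2)$, $s^2\sim2\log k$ and $\sigma\le\frac12$. □

Take $z=0$. The Borel–Cantelli lemma and 2.1(c) give $\limsup D_n/R_n\le1$ a.s.

For the reverse inequality fix $0<\varepsilon<\frac1{10}$. We first show that $R_n$ is nearly attained at a value of $t$ for which $T(t)$ is not too large.

**3.10. LEMMA.** *For large $n$ there is a $t=t_n\in[r^{-3},\sigma)$ such that $t\,w_n(t)/r\ge(1-\varepsilon)R_n$ and $E\sup_{T(t)}\nu_n=o(r)$.*

PROOF. Let $\eta:=(R_n/r)^{2/3}$. Then $\eta\to0$, $\eta\ge r^{-3}$ and $r\eta^2=o(R_n)$. Let $\bar R$ be the supremum of $t\,w_n(t)/r$ over $\eta\le t<\sigma$. Lemma 3.6 with $\delta=\varepsilon/4$ gives
$$(1-\varepsilon/2)\,\omega_n(\eta)\le\bar R+o(R_n).$$
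For $r^{-3}\le t<\eta$, Lemma 3.2(ii) gives $t\,w_n(t)/r\le\omega_n(\eta)+O^*$. Hence $\bar R\ge(1-\varepsilon/2-o(1))R_n$, and we can choose $t\ge\eta$ with the first property. Then $T(t)\subset T(\eta)$, so
$$E\sup_{T(t)}\nu_n\le\omega_n(\eta)/\eta\le2R_n/\eta=o(r).\qquad\square$$

**3.11. LEMMA.** *For large $n$, with probability at least $1/(2\log n)$ there exist $m\in[(1-\varepsilon)n,(1+\varepsilon)n]$ and $f\in K$ such that*
$$S_m(f)-r\,m^{1/2}\|f\|\ge(1-3\varepsilon)n^{1/2}R_n .$$

PROOF. Take $t$ from Lemma 3.10. Put $A:=rT(t)$, $n':=\lceil(1-\varepsilon)n\rceil$ and $n'':=\lfloor(1+\varepsilon)n\rfloor$. Choose $\hat h\in A$, a measurable function of $X_1,\dots,X_{n'}$, with $\ell_{n'}(\hat h)\ge\sup_A\ell_{n'}-1$. Let $w:=\log E\exp\ell_{n'}(\hat h)$.

We have $w_n(t)\to\infty$ by 2.1(c). So Lemma 3.3 and (3.1) give
$$w\ge(n'/n)\,w_n(t)-2\ge(1-2\varepsilon)w_n(t)+1 .\tag{3.12}$$
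The variables
$$M_m:=\exp(\ell_m(\hat h)-w),\qquad n'\le m\le n'',$$
form a positive martingale of mean 1. Let $Q$ be the probability with density $M_{n''}$. Under $Q$, given $X_1,\dots,X_{n'}$, the observations $X_{n'+1},\dots,X_{n''}$ are independent with law $P_{\hat h}$.

Fix $\kappa\in(-1,1)$, and apply Lemma 3.2(ii) to $(1+\kappa)A$ with $h=0$ and $m=n'$. Since $w\ge0$ and $E\sup_A\nu_n=o(r^2)$, we get
$$E_QM_{n'}^\kappa=EM_{n'}^{1+\kappa}\le\exp\{\kappa(1+\kappa)(1-\varepsilon)r^2/2+o(r^2)\}.$$
Markov's inequality, with small $\kappa$ of each sign, shows that $r^{-2}\log M_{n'}\to(1-\varepsilon)/2$ in $Q$-probability.

By (3.1), the increment $\log M_{n''}-\log M_{n'}$ has conditional $Q$-mean $\varepsilon r^2+O^*$ and conditional variance $O(r^2)$. Thus $r^{-2}\log M_{n''}\to(1+\varepsilon)/2$ in $Q$-probability.

Let $\tau$ be the first $m\ge n'$ with $\log M_m\ge r^2/2$, and let $H:=\{n'<\tau\le n''\}$. We have shown that $Q(H)\to1$. The increments of $\log M_m$ are at most $r^4n^{-1/2}$, so $M_\tau\le(1+o(1))\log n$ on $H$. Hence, for large $n$,
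$$\Pr(H)=E_Q(M_\tau^{-1}1_H)\ge1/(2\log n).$$

On $H$ write $\hat h=rf/t$, with $f\in K$ and $\|f\|=t$. By (3.1) and (3.12),
$$\frac{rS_\tau(f)}{t\,n^{1/2}}\ge\frac{r^2}2+\frac{\tau r^2}{2n}+w+O^*\ge r^2\Bigl(\frac\tau n\Bigr)^{1/2}+(1-2\varepsilon)w_n(t).$$
Multiply by $t\,n^{1/2}/r$, use Lemma 3.10, and take $m=\tau$. □

To finish the proof of 2.1(a), we choose times near which $R_m$ cannot increase much. Let $b_k:=k^k$. Let $n_k$ maximize
$$R_m\min(m/b_k,\ b_k/m)$$
over the integers $m\in[b_k/k,\,kb_k]$. In this range $r_m^2\sim2\log k$ and $1/r_m\le R_m\le r_m$. Comparison with $m=b_k$ shows that, for large $k$, $n_k$ is within a factor $3\log k$ of $b_k$. So $[n_k/2,2n_k]$ lies in the range, and
$$R_m\le R_{n_k}\max(m/n_k,\ n_k/m)\qquad\text{for }n_k/2\le m\le2n_k.\tag{3.13}$$

Put $l_k:=2n_{k-1}$. Then $l_k/n_k=O(k^{-1}\log^2k)$. Apply Lemma 3.11 with $n=n_k$ to the sequence $X_{l_k+1},X_{l_k+2},\dots$. For large $k$, the resulting event depends only on the $X_i$ with $l_k<i\le l_{k+1}$. These events are therefore independent. Their probabilities are at least $1/(2\log n_k)\sim1/(2k\log k)$, so infinitely many of them occur a.s.

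Suppose the $k$th event occurs, with index $m$. Write $n:=n_k$, $l:=l_k$ and $j:=l+m$. By (1.1),
$$j^{1/2}D_j\ge(1-3\varepsilon)n^{1/2}R_n-\|S_l\|_{\mathcal C}-|r_jj^{1/2}-r_nm^{1/2}| .$$
The upper bound already proved gives $\|S_l\|_{\mathcal C}\le r_nl^{1/2}$ eventually, a.s. Also $|r_j-r_n|=O(1/k)$. So the last two terms are $O(n^{1/2}k^{-1/2}\log^{3/2}k)$, which is $o(n^{1/2}R_n)$.

For large $k$ we have $1-\varepsilon\le j/n\le1+2\varepsilon$, so (3.13) gives $R_j\le(1+2\varepsilon)R_n$. Hence, almost surely,
$$\limsup_jD_j/R_j\ge(1-3\varepsilon)(1+2\varepsilon)^{-3/2}.$$
Letting $\varepsilon\downarrow0$ completes the proof of Theorem 2.1. □

PROOF OF THEOREM 2.2. Replace $P$ by its product with Lebesgue measure on $[0,1]$. Use the sets $C\times[0,1]$, $C\in\mathcal C$, together with the sets $X\times[0,q]$ for rational $q\in[0,1]$. The new class is Suslin and Donsker, and it is infinite modulo null sets. By (1.1), the change can only increase $D_n$. So we may assume that Theorem 2.1 applies.

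The absolutely convex hull of a Donsker class is Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.3). Thus $N(\eta)<\infty$ for all $\eta>0$, and $\nu_n$ is asymptotically equicontinuous on $K$. Since $E\|\nu_n\|_{\mathcal C}^2$ is bounded, it follows that
$$\lim_{\eta\downarrow0}\limsup_n\omega_n(\eta)=0.$$
Hence $\rho_n\to0$, and 2.1(a) and (b) give $D_n\to0$ a.s.

Both $R_n$ and $\gamma_n$ are bounded, so we can fix a constant $c_0$ large enough for the two estimates below. For large $z$, we bound the probability that $D_m>c_0+2z$ for some $m$, treating the blocks $[2^k,2^{k+1})$ separately.

By Lemma 3.9 with $\varepsilon=\frac12$, the blocks with $r_{2^k}\ge z$ contribute $O(e^{-2z^2})$ in all. There are $O(e^{z^2/2})$ other blocks. Since $D_m\le\|\nu_m\|_{\mathcal C}$, each of them contributes at most $e^{-4z^2}$, by (1.2) with $l=2^{k+1}$. Therefore
$$\Pr\{\sup\nolimits_mD_m>c_0+2z\}=O(e^{-2z^2}),$$
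and $E\exp(\beta\sup_mD_m^2)<\infty$ for $\beta<\frac12$. □
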